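\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{property}{Property}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newcommand{\D}{\overline D}
\newcommand{\NP}{$\mathcal{NP}$}

\title{Single machine rescheduling for new orders under total sequence disruption: complexity and approximation results}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When new jobs are inserted into a planned schedule, the old jobs change position. The sum of these changes is the total sequence disruption. In 2004, Hall and Potts left open the complexity of minimizing the maximum lateness on a single machine when this quantity is bounded or is added to the objective. We prove that both problems are strongly \NP-hard, even when all processing times are almost equal. For general processing times, they are also W[1]-hard in the number of new jobs plus the number of distinct due dates, while fixing either number gives a pseudo-polynomial algorithm. For non-positive due dates, that is, in the delivery time model, we give a polynomial time approximation scheme that never exceeds the disruption bound. No fully polynomial scheme exists unless $\mathcal P=\mathcal{NP}$.
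\end{abstract}

\section{Introduction}

A production plan is often overtaken by orders that arrive after it has been drawn up. In rescheduling for new orders, a set of \textit{old jobs} has been sequenced optimally and a set of \textit{new jobs} must be added. The revised schedule should be good for all jobs and should stay close to the first one. The distance between the two, called \textit{disruption}, is measured either on the completion times of the old jobs (time disruption) or on their positions (sequence disruption).

The model is due to \citet{HP}. They combined the maximum lateness and the total completion time with the maximum and the total of both kinds of disruption, used either as a constraint or as a cost. They classified the resulting problems, except for the two that pair the maximum lateness with the total sequence disruption.

Time disruption has since been studied in depth. \citet{HLP} allowed an arbitrary initial schedule, and \citet{ZLY} gave each old job its own bound. \citet{RST22} designed an exact algorithm for the maximum lateness under total time disruption without idle time. Under maximum time disruption, \citet{LPR} obtained a fully polynomial approximation scheme for the total weighted completion time, and strong \NP-hardness for the number of late jobs. \citet{RST23}, whose work is our starting point, classified five objectives by complexity and by the need for idle time. They traced this need to the re-sequencing of old jobs, and their strong \NP-hardness proof, which follows Hall and Potts, packs new jobs into the gaps between short old jobs that are held in place.

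Sequence disruption isolates the effect of re-sequencing. Idle time is useless, no job is tied to a point in time, and the disruption is a small integer. \citet{YM} studied this criterion for the makespan with release dates. For the two problems of Hall and Potts, the strongest results that we know of are those of \citet{ZY}: an approximation ratio of 2, and strong \NP-hardness when the disruptions of the old jobs are weighted.\footnote{The text of that paper was not available to us, and we summarize it from memory. No proof below depends on it.}

In this paper we settle both problems. Our contributions are the following:
\begin{itemize}
\item we prove that they are strongly \NP-hard, even if the new jobs have a common processing time and all processing times are within a factor $1+\eta$, for any fixed $\eta>0$;
\item we prove that, for general processing times, they are W[1]-hard in the number of new jobs plus the number of distinct due dates, and we solve them in pseudo-polynomial time when either number is fixed;
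\item for non-positive due dates, we give a polynomial time approximation scheme (PTAS) that respects the disruption bound exactly, and we exclude a fully polynomial scheme (FPTAS) unless $\mathcal P=\mathcal{NP}$.
\end{itemize}
The hardness of the constrained problem extends to the number of late jobs and to the total tardiness. With almost equal processing times, it also extends to total time disruption.

Section 2 defines the problems and gives their basic properties. Section 3 contains the hardness proofs and Section 4 the algorithms. Section 5 concludes.

\section{Structural properties}

\subsection{Notation}

There are $n_O\ge1$ old jobs and $n_N\ge1$ new jobs, and $n=n_O+n_N$. All jobs are available at time 0 and are processed on one machine without preemption. Job $j$ has a positive integer processing time $p_j$ and an integer due date $d_j$. We write $p(S)$ for the total processing time of a set $S$, $P$ for that of all jobs, and $k$ for the number of distinct due dates.

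The initial schedule $\pi^*=(1,\dots,n_O)$ processes the old jobs without idle time in earliest due date (EDD) order, so $d_1\le\dots\le d_{n_O}$. An old job is thus identified with its initial position. For $t\le n_O$, let $P_t=p_1+\dots+p_t$.

In a schedule $\sigma$ of all jobs, $\sigma(j)$ is the position of job $j$ and $C_j$ is its completion time. The maximum lateness is $L_{max}=\max_j(C_j-d_j)$. The number of late jobs is $\overline U$ and the total tardiness is $\overline T$. The total sequence disruption and the total time disruption are
\[
\D=\sum_{j=1}^{n_O}|\sigma(j)-j|,\qquad \overline\Delta=\sum_{j=1}^{n_O}|C_j-P_j|.
\]
The two problems of Hall and Potts are
\[
1|\D\le\epsilon|L_{max}\qquad\text{and}\qquad 1||L_{max}+\mu\D,
\]
where $\epsilon\ge0$ is an integer and $\mu>0$ is rational. The first is always feasible, because the new jobs can be appended to $\pi^*$. Removing idle time does not change $\D$. We therefore identify schedules with sequences, except when $\overline\Delta$ is discussed.

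\subsection{Counting postponed jobs}

An old job $j$ is \textit{postponed at position} $t$ if $j\le t<\sigma(j)$. Let $R_t$ be the set of these jobs. An old job is \textit{advanced} if $\sigma(j)<j$.

\begin{property}\label{pr:count}
In every sequence,
\begin{itemize}
\item[(i)] $\D\ge\sum_{t=1}^n|R_t|$;
\item[(ii)] for $t\le n_O$, $|R_t|$ is at least the number of new jobs in the first $t$ positions.
\end{itemize}
Both hold with equality if no old job is advanced.
\end{property}
\begin{proof}
Old job $j$ belongs to exactly $\max(0,\sigma(j)-j)$ of the sets $R_t$, which gives (i). The first $t$ positions hold $t-|R_t|$ of the jobs $1,\dots,t$, and hence $|R_t|$ other jobs. Each of these is new or advanced, which gives (ii).
\end{proof}

\subsection{Re-sequencing of old jobs}

\begin{property}\label{pr:sort}
Sorting any set of old jobs by index, within the positions that they occupy, does not increase $\D$.
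\end{property}
\begin{proof}
If $i<j$ and $u<v$, convexity gives $|u-i|+|v-j|\le|v-i|+|u-j|$. Exchange inverted pairs until none is left.
\end{proof}

Sorting may, however, delay the new jobs considerably.

\begin{property}\label{pr:two}
For $1|\D\le\epsilon|L_{max}$ with non-positive due dates, an algorithm that keeps the old jobs in the order of $\pi^*$ cannot have an approximation ratio below 2.
\end{property}
\begin{proof}
Take two old jobs with $p_1=a$, $p_2=1$ and $d_1=d_2=0$, two unit new jobs $h,h'$ with due date $-a$, and $\epsilon=3$. The sequence $(h,2,h',1)$ has $\D=3$ and $L_{max}=a+3$. If job 1 precedes job 2 and both new jobs precede job 1, then $\D=4$. So in a feasible sequence that keeps the order, some new job follows job 1, and $L_{max}\ge2a+1$. The ratio tends to 2 as $a$ grows.
\end{proof}

In this example a new job takes the place of an old job, and the next old job does not move. The reduction below repeats this operation many times. The postponed jobs then act as a memory, whose total processing time is tested by the due dates of later new jobs.

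\section{Complexity results}

Table \ref{tb} shows the status of the problems with a bound on the total disruption. The entries in bold are proved in this section. The other entries of the first two rows are due to \citet{HP}, and those of the last two rows to \citet{RST23}.

\begin{table}[ht]
\centering
\begin{tabular}{l|cc}
$f$ & $\overline\Delta$ & $\D$\\ \hline
$L_{max}$ & strongly \NP-hard & \textbf{strongly \NP-hard}\\[1ex]
$\sum C_j$ & \NP-hard & polynomial\\[1ex]
$\overline U$ & strongly \NP-hard & \textbf{strongly \NP-hard}\\[1ex]
$\overline T$ & strongly \NP-hard & \textbf{strongly \NP-hard}\\ \hline
\end{tabular}
\caption{Complexity under total time disruption and total sequence disruption.}
\label{tb}
\end{table}

We reduce from CLIQUE, which asks whether a simple graph with $\nu$ vertices has $\kappa$ pairwise adjacent vertices. This problem is \NP-complete, and it is W[1]-hard in $\kappa$. Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $\varphi(\kappa)\nu^{o(\kappa)}$ for any computable $\varphi$ \citep{Chen,Cygan}. We may assume that $2\le\kappa\le\nu$ and that the graph has an edge.

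\subsection{An intermediate problem}

An instance of WINDOW SUMS consists of the following data, written in unary:
\begin{itemize}
\item positive integers $b$, $r$ and $G$, where $G$ is a multiple of $r$;
\item non-empty sets $S_1,\dots,S_G\subseteq\{0,\dots,b\}$;
\item a set $\Gamma\subseteq\{r,\dots,G\}$ that contains $r,2r,\dots,G$.
\end{itemize}
For $1\le g\le G$, the window ending at $g$ is $W_g=\{\max(1,g-r+1),\dots,g\}$. A solution is a choice of $x_i\in S_i$ for $i=1,\dots,G$ such that $\sum_{i\in W_g}x_i=b$ for all $g\in\Gamma$.

The next proof uses the familiar idea of crossing $\kappa$ choices with $\kappa$ others, as in reductions to Grid Tiling \citep[Chapter 14]{Cygan}.

\begin{prop}\label{p:window}
An instance of CLIQUE can be transformed in polynomial time into an equivalent instance of WINDOW SUMS with $G=(2\kappa+1)(4\kappa-1)$ and $b=\kappa\nu^2$.
\end{prop}
\begin{proof}
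Let $r=2\kappa+1$, and write the variables row by row in an array with $4\kappa-1$ rows and $r$ columns. Each row after the first will be divided into \textit{groups} of one or two adjacent entries. Let $\Gamma$ consist of $r$ and of the last index of every group. If $g<g'$ are consecutive in $\Gamma$, the sums over $W_{g'}$ and $W_g$ differ by $\sum_{i=g+1}^{g'}(x_i-x_{i-r})$. The equations therefore say exactly that the first row has sum $b$, and that each group has the same sum as the entries just above it.

Let the vertex set be $V=\{0,\dots,\nu-1\}$, and let $\nu V=\{\nu v:v\in V\}$. For $1\le i,j\le\kappa$, put
\[
E_{ii}=\{u+\nu u:u\in V\},\qquad E_{ij}=\{u+\nu v: uv\text{ is an edge}\}\quad(i\ne j).
\]
In row 1, the first $\kappa$ entries have the set $V$, the next $\kappa$ have the set $\nu V$, and the last has the set $\{0,\dots,b\}$. This row has the form
\[
(u_\kappa,\dots,u_1,\ \nu v_1,\dots,\nu v_\kappa,\ z).
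\]
For any choice of the vertices $u_i$ and $v_j$, exactly one admissible $z$ gives it sum $b$.

For $s=1,\dots,2\kappa-1$, rows $2s$ and $2s+1$ form stage $s$. For each pair $(i,j)$ with $i+j=s+1$, columns $\kappa-i+j$ and $\kappa-i+j+1$ form a group in both rows. Their sets are $(E_{ij},\{0\})$ in row $2s$ and $(\nu V,V)$ in row $2s+1$. The column pairs of a stage are disjoint. Every other entry is a group by itself and has the same set as the entry above it, which it must copy.

Suppose that the two columns of $(i,j)$ hold $(u,\nu v)$ in row $2s-1$. Then they must hold $(u+\nu v,0)$ in row $2s$, which is possible exactly when $u+\nu v\in E_{ij}$. By uniqueness of the expansion in base $\nu$, they must hold $(\nu v,u)$ in row $2s+1$. The two values are thus tested and exchanged.

By induction on $s$, the values that meet in the columns of $(i,j)$ are $u_i$ and $\nu v_j$. Indeed, $u_i$ starts in column $\kappa+1-i$ and has moved $j-1$ times to the right, while $\nu v_j$ starts in column $\kappa+j$ and has moved $i-1$ times to the left. Hence a solution exists if and only if vertices can be chosen with $u_i+\nu v_j\in E_{ij}$ for all $i,j$. This says that $u_i=v_i$ for all $i$ and that $u_1,\dots,u_\kappa$ form a clique.
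\end{proof}

\subsection{The rescheduling instance}

Take an instance of WINDOW SUMS. Let $K=|\Gamma|\,b$. Put $b_g=b$ if $g\in\Gamma$ and $b_g=0$ otherwise. Let $c_i$ be the number of $g\in\Gamma$ with $i\in W_g$. Then $1\le c_i\le r$, and for any numbers $x_i$,
\begin{equation}\label{eq:double}
\sum_{i=1}^Gc_ix_i=\sum_{g\in\Gamma}\ \sum_{i\in W_g}x_i.
\end{equation}
Fix an integer $m$ with $2\le m\le K+2$. We will use its two extreme values. Zero processing times are allowed in this subsection and are removed afterwards.

\paragraph{Old jobs.}
The sequence $\pi^*$ consists of blocks $1,\dots,G$. Block $g$ consists of three consecutive zones $X_g$, $Y_g$, $Z_g$. Let $y_g$ and $z_g$ be the last positions of $Y_g$ and $Z_g$.
\begin{itemize}
\item $X_g$ has $m(\lceil g/r\rceil-1)$ jobs, all called \textit{heavy}.
\item $Y_g$ has $rb+1$ jobs. For each $x\in S_g$, job $y_g-c_gx$ is a \textit{candidate} of \textit{value} $x$. The other jobs of $Y_g$ are \textit{plain}.
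\item $Z_g$ has $K+1$ jobs. The last $m-1$ are heavy and the others are \textit{null}.
\end{itemize}
Null jobs have processing time 0. All other old jobs are called \textit{long}. The \textit{level} of a heavy job is $G+1$, that of a candidate of block $g$ is $G+1-g$, and that of a plain job is 0. Heavy and plain jobs have value 0. A long job has
\[
p_j=H+B\cdot\mathrm{level}(j)+\mathrm{value}(j).
\]
Here $B$ is one plus the sum of all values. The sum $\Omega$ of $p_j-H$ over the long jobs does not depend on $H$, and $H$ is any integer larger than $\Omega+b$. The level and the value of a set of jobs are the sums over its members.

Let $F_g$ be the set of heavy jobs of block $g$, so $|F_g|+1=m\lceil g/r\rceil$. Since $\lceil g/r\rceil-\lceil(g-r)/r\rceil=1$, induction on $g$ gives
\begin{equation}\label{eq:size}
\sum_{i\in W_g}(|F_i|+1)=gm.
\end{equation}
A set made of the heavy jobs and one candidate of each block $i\in W_g$ therefore has $gm$ jobs. Its level is
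\[
\Lambda_g=\sum_{i\in W_g}\big((G+1)|F_i|+G+1-i\big).
\]

\paragraph{New jobs and due dates.}
Let $\tau_g=P_{z_g}-B\Lambda_g-b_g$.
\begin{itemize}
\item For each $g$ there is a set $N_g$ of $m$ new jobs with processing time $H$ and due date $\tau_g$.
\item The old jobs of block $g$ have due date $\tau_{g+r}$ if $g+r\le G$, and due date $P$ otherwise.
\end{itemize}
We have $0\le B\Lambda_g+b_g\le\Omega+b<H$, and every block contains a long job. Hence $P_{z_{g-1}}<\tau_g\le P_{z_g}$, where $P_{z_0}=0$. It follows that $\tau_1<\dots<\tau_G<P$, that $\pi^*$ is an EDD sequence, and that no job is late in $\pi^*$. In particular, $\pi^*$ is optimal for the old jobs under each of $L_{max}$, $\overline U$ and $\overline T$.

\paragraph{Disruption bound.}
Let $I_g(t)$ be the set of long jobs $j$ with $t<j\le z_g$. Define
\[
\rho_t=\begin{cases}\max\{(g-1)m,\ gm-|I_g(t)|\}&\text{if position $t$ is in block }g,\\ n-t&\text{if }n_O<t\le n,\end{cases}
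\qquad\quad \epsilon=K+\sum_{t=1}^n\rho_t .
\]
For $t\le n_O$, the number $\rho_t$ has a simple meaning. If each $N_g$ occupied the positions of the last $m$ long jobs of block $g$, namely $y_g$ and the heavy jobs of $Z_g$, then the first $t$ positions would hold $\rho_t$ new jobs.

The numbers $n$, $\epsilon$ and $\Omega$ are polynomial in $G$ and $b$. All processing times and due dates are polynomial in $G$, $b$ and $H$.

\begin{prop}\label{p:main}
The instance of WINDOW SUMS has a solution if and only if there is a sequence with no late job and $\D\le\epsilon$.
\end{prop}

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{r|c|c|c|c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{$X_g$}&\multicolumn{3}{c}{$Y_g$}&\multicolumn{2}{c}{$Z_g$}\\ \cline{2-7}
$\pi^*$& heavy & $\cdots$ & $j_g$ & $\cdots\ y_g$ & null & heavy\\ \cline{2-7}
$\sigma$& $M_{g-r}$ & unchanged & one new job & unchanged & unchanged & $m-1$ new jobs\\ \cline{2-7}
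\end{tabular}
\caption{The positions of block $g$ before and after rescheduling.}
\label{fig}
\end{figure}

\begin{proof}
Suppose first that $x_1,\dots,x_G$ is a solution. Let $j_g=y_g-c_gx_g$ and $M_g=F_g\cup\{j_g\}$. Build $\sigma$ as in Figure \ref{fig}.
\begin{itemize}
\item The jobs of $N_g$ take the positions of $j_g$ and of the heavy jobs of $Z_g$.
\item If $g+r\le G$, the jobs of $M_g$ take the positions of $X_{g+r}$. Both sets have size $m\lceil g/r\rceil$.
\item The remaining sets $M_g$ take the positions after $n_O$. By \eqref{eq:size}, they have $Gm=n_N$ jobs in total.
\item Every other old job keeps its position.
\end{itemize}
As $X_1,\dots,X_r$ are empty, each position is filled once. No old job is advanced. By Property \ref{pr:count}, $|R_t|=\rho_t+1$ if $j_g\le t<y_g$ for some $g$, and $|R_t|=\rho_t$ for all other $t\le n_O$. The last equality also holds for $t>n_O$, since these positions hold only old jobs. Hence $\D=\sum_t\rho_t+\sum_gc_gx_g=\epsilon$ by \eqref{eq:double}.

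The first $z_g$ positions hold the jobs $1,\dots,z_g$, except that the $gm$ long jobs of $\bigcup_{i\in W_g}M_i$ are replaced by $gm$ new jobs. So the job in position $z_g$ completes at time
\[
P_{z_g}-B\Lambda_g-\sum_{i\in W_g}x_i\le\tau_g .
\]
All jobs with due date $\tau_g$ are in these positions, and a job with due date $P$ is never late. Thus no job is late.

\medskip
Conversely, let $\sigma$ have no late job and $\D\le\epsilon$. We proceed in four steps.

\smallskip\noindent\textit{Step 1: $|R_t|\ge\rho_t$ for all $t$.}
For $1\le g\le G$ and $t\le n_O$, let
\[
Q(g,t)=\{j\in R_t:d_j>\tau_g\}\cup I_g(t).
\]
We claim that
\begin{equation}\label{eq:test}
|R_t|<gm\quad\Longrightarrow\quad p(Q(g,t))\ge gmH+B\Lambda_g+b_g .
\end{equation}
If $|R_t|<gm$, then by Property \ref{pr:count}(ii) some job of $N_1\cup\dots\cup N_g$ comes after position $t$. This job is on time, so the first $t$ jobs of $\sigma$ complete by $\tau_g$. So do all jobs with due date at most $\tau_g$. Therefore
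\[
gmH+P_t-p(\{j\in R_t:d_j>\tau_g\})\le\tau_g=P_{z_g}-B\Lambda_g-b_g .
\]
Since $P_{z_g}-P_t\le p(I_g(t))$, this proves \eqref{eq:test}.

As $H>\Omega$, a set of old jobs with total processing time at least $gmH$ contains at least $gm$ long jobs. Thus $|R_t|+|I_g(t)|\ge gm$ for all $g$ and all $t\le n_O$: this follows from \eqref{eq:test} if $|R_t|<gm$, and is obvious otherwise. For $t$ in block $g$, apply this inequality to $g$ and, if $g\ge2$, to $g-1$, for which $I_{g-1}(t)$ is empty. We obtain $|R_t|\ge\rho_t$. In particular $|R_{n_O}|\ge n_N$. At most one job leaves $R_t$ at each position, so $|R_t|\ge n-t$ for $t>n_O$.

By Property \ref{pr:count}(i), we now have
\begin{equation}\label{eq:excess}
\sum_{t=1}^n(|R_t|-\rho_t)\le K,\qquad\text{and every term is non-negative.}
\end{equation}

\smallskip\noindent\textit{Step 2: a tight position in each block.}
By \eqref{eq:excess}, one of the $K+1$ positions $y_g,\dots,z_g-1$, say $t_g$, satisfies $|R_{t_g}|=\rho_{t_g}$. We have $1\le|I_g(t_g)|\le m-1$, so
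\[
|R_{t_g}|=gm-|I_g(t_g)|<gm .
\]
Hence \eqref{eq:test} applies to $Q_g=Q(g,t_g)$. This set contains at least $gm$ long jobs, and it lies in $R_{t_g}\cup I_g(t_g)$, which has exactly $gm$ jobs. It follows that
\[
Q_g=R_{t_g}\cup I_g(t_g),
\]
that $Q_g$ consists of $gm$ long jobs with due dates larger than $\tau_g$, and that
\begin{equation}\label{eq:level}
B\cdot\mathrm{level}(Q_g)+\mathrm{value}(Q_g)\ge B\Lambda_g+b_g .
\end{equation}
Since $\mathrm{value}(Q_g)<B$, we get $\mathrm{level}(Q_g)\ge\Lambda_g$.

\smallskip\noindent\textit{Step 3: one candidate is chosen in each block.}
We show by induction on $g$ that there are candidates $j_1\in Y_1,\dots,j_g\in Y_g$ with
\begin{equation}\label{eq:shape}
Q_g=\bigcup_{i\in W_g}M_i,\qquad\text{where }M_i=F_i\cup\{j_i\}.
\end{equation}
Suppose that $j\in Q_g$ lies in a block before $g$. Then $j$ is long and $\sigma(j)>t_g$. It belongs to $R_{t_{g-1}}$ if $j\le t_{g-1}$, and to $I_{g-1}(t_{g-1})$ otherwise. In both cases $j\in Q_{g-1}$. Moreover, $j$ is not in block $g-r$, whose jobs have due date $\tau_g$. By the induction hypothesis, which is not needed for $g=1$,
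\[
Q_g\subseteq A\cup Y_g,\qquad\text{where }A=F_g\cup\bigcup_{i\in W_g,\ i<g}M_i .
\]
By \eqref{eq:size}, $|A|=gm-1$. Every job of $A$ has level larger than $G+1-g$. In $Y_g$, the candidates have level $G+1-g\ge1$ and the other jobs have level 0. So a subset of $A\cup Y_g$ of size $gm$ has level at most $\Lambda_g$, with equality only if it consists of $A$ and one candidate. By Step 2, $Q_g$ has this form. Calling its candidate $j_g$ proves \eqref{eq:shape}.

\smallskip\noindent\textit{Step 4: the chosen values form a solution.}
Let $x_g\in S_g$ be the value of $j_g$. By \eqref{eq:level} and \eqref{eq:shape},
\begin{equation}\label{eq:cover}
\sum_{i\in W_g}x_i\ge b\qquad\text{for all }g\in\Gamma .
\end{equation}
The set $Q_g\setminus Z_g$ has $(g-1)m+1$ jobs. All of them have index at most $j_g$ and come after position $t_g\ge y_g$ in $\sigma$. They are therefore postponed at each of the $c_gx_g$ positions $t$ with $j_g\le t<y_g$. At these positions $\rho_t=(g-1)m$, so $|R_t|-\rho_t\ge1$. Now \eqref{eq:excess} gives $\sum_gc_gx_g\le K=|\Gamma|\,b$. By \eqref{eq:double}, every inequality in \eqref{eq:cover} is an equality.
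\end{proof}

\subsection{Hardness theorems}

\begin{thm}\label{t:np}
Fix rationals $\mu,\eta>0$. Problems $1|\D\le\epsilon|f$, $f\in\{L_{max},\overline U,\overline T\}$, and $1||L_{max}+\mu\D$ are strongly \NP-hard, even if all new jobs have the same processing time and $\max_jp_j\le(1+\eta)\min_jp_j$.
\end{thm}
\begin{proof}
Apply Propositions \ref{p:window} and \ref{p:main} with $m=K+2$ and with the least integer $H>\max(\Omega+b,\Omega/\eta)$. There are no null jobs, so all processing times lie in $[H,H+\Omega]$. All numbers are polynomial in $\nu$. For each of the three objectives, $f\le0$ means that no job is late. This proves the claim for the constrained problems.

No due date exceeds $P$, so every sequence has $L_{max}\ge0$. Multiply all processing times and due dates by $\lceil\mu\epsilon\rceil+1$. A sequence with a late job then has $L_{max}\ge\mu\epsilon+1$. The optimal value of $L_{max}+\mu\D$ is thus at most $\mu\epsilon$ if the clique exists, and at least $\mu\epsilon+\min(1,\mu)$ otherwise.
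\end{proof}

The hardness of the constrained problems does not come from ties in $\pi^*$. Multiply all times by $n_O+1$ and add $j$ to the due date of each old job $j$. Every sequence keeps the same late jobs, and $\pi^*$ becomes the only EDD order.

\begin{thm}\label{t:w}
For general processing times, the four problems of Theorem \ref{t:np} are W[1]-hard in the parameter $n_N+k$, even if the data are written in unary and all new jobs have the same processing time. Under ETH, none of them can be solved in time $\varphi(n_N+k)\,P^{o(\sqrt{n_N+k})}$ for a computable $\varphi$.
\end{thm}
\begin{proof}
Take $m=2$ and $H=\Omega+b+1$. Then $n_N=2G$ and $k=G+1$, so $n_N+k=O(\kappa^2)$. To remove the zero processing times, replace each $p_j$ by $(n+1)p_j+1$ and each $d_j$ by $(n+1)d_j+n$. A completion time $C_j$ becomes $(n+1)C_j+\sigma(j)$, so every sequence keeps the same late jobs. The largest due date still equals the total processing time, and all numbers are polynomial in $\nu$. The argument of Theorem \ref{t:np} now gives a parameterized reduction from CLIQUE to each problem. An algorithm with the stated running time would solve CLIQUE in time $\varphi'(\kappa)\nu^{o(\kappa)}$ for some computable $\varphi'$.
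\end{proof}

The same instances strengthen the results of \citet{HP} and \citet{RST23} on total time disruption, whose reductions use jobs of very different lengths.

\begin{thm}
For every fixed $\eta>0$, problems $1|\overline\Delta\le\epsilon|f$, $f\in\{L_{max},\overline U,\overline T\}$, are strongly \NP-hard even if all new jobs have the same processing time and $\max_jp_j\le(1+\eta)\min_jp_j$. This holds whether or not idle time is allowed.
\end{thm}
\begin{proof}
Take $m=K+2$ and the least integer $H>\max(\Omega+b,\Omega/\eta,2n_O\Omega)$. A schedule with no late job ends by time $P$, so it has no idle time. For each old job $j$, both $C_j-\sigma(j)H$ and $P_j-jH$ then lie in $[0,\Omega]$. Hence $|\overline\Delta-H\D|\le n_O\Omega<H/2$. For such schedules, $\D\le\epsilon$ is equivalent to $\overline\Delta\le H\epsilon+n_O\Omega$, and Proposition \ref{p:main} applies.
\end{proof}

\section{Exact and approximation algorithms}

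The first two algorithms below show that fixing either parameter of Theorem \ref{t:w} makes the problems pseudo-polynomial. The third shows that $\eta=0$ is polynomially solvable for the two lateness problems of Theorem \ref{t:np}. The dynamic programs assign jobs one by one in a fixed order, in the manner of \citet{LM}. Factors polynomial in the input size are omitted from the running times.

\begin{thm}\label{t:exact}
Problems $1|\D\le\epsilon|L_{max}$ and $1||L_{max}+\mu\D$ can be solved in each of the following times: (a) $P^{O(k)}$; (b) $P^{O(n_N)}$; (c) $n^{O(q)}$, where $q$ is the number of distinct processing times.
\end{thm}
\begin{proof}
It suffices to minimize $\D$ subject to $L_{max}\le\lambda$ for a given integer $\lambda$. Indeed, with $d_{min}=\min_jd_j$, binary search over $-d_{min}\le\lambda\le P-d_{min}$ then solves the first problem. Solving the first problem for each $\epsilon\le n^2$ solves the second. Note also that $n\le P$.

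\smallskip
(a) Let $\bar d_1<\dots<\bar d_k$ be the due dates, and say that job $j$ has class $i$ if $d_j=\bar d_i$. A sequence has $L_{max}\le\lambda$ if and only if there are $0=t_0\le t_1\le\dots\le t_k=n$ such that, for each $i$,
\begin{itemize}
\item all jobs of class $i$ are in the first $t_i$ positions, and
\item the first $t_i$ jobs have total processing time at most $\bar d_i+\lambda$.
\end{itemize}
Sufficiency is clear. For necessity, let $t_i$ be the last position of a job of class at most $i$.

Enumerate the $t_i$, and call the positions $t_{i-1}+1,\dots,t_i$ segment $i$. The two conditions depend only on the segment of each job. By Property \ref{pr:sort}, we may assume that the old jobs of each segment appear in increasing order.

Treat the old jobs in the order $1,\dots,n_O$, and then the new jobs in any order. A state records, for each segment, the number of jobs assigned to it, their total processing time, and the last position given there to an old job. An old job $j$ of class $i$ is assigned to one of the segments $1,\dots,i$, at a position $u$ of that segment beyond the recorded one, at cost $|u-j|$. A new job of class $i$ is assigned to one of the segments $1,\dots,i$ at no cost.

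Accept a final state if each segment $i$ has $t_i-t_{i-1}$ jobs and the second condition holds. The new jobs of a segment then fill its free positions in any order. A cheapest path to an accepted state minimizes $\D$ for the chosen $t_i$. There are at most $(n+1)^k$ choices of the $t_i$, and at most $(n+1)^{2k}(P+1)^k$ states for each job.

\smallskip
(b) Enumerate the positions and starting times of the new jobs, in at most $(nP)^{n_N}$ ways. Discard a choice if some new job has lateness larger than $\lambda$. The other positions form $n_N+1$ segments, possibly empty. Each has a prescribed starting time, number of jobs and total processing time. Sorting the jobs of a segment by index does not increase $\D$, by Property \ref{pr:sort}. It does not increase $L_{max}$ either, because it puts consecutive jobs in EDD order.

For $j=1,\dots,n_O$, append job $j$ to one of the segments. The state records the number of jobs and the processing time assigned to each segment. It determines the position and the completion time of $j$. Allow the transition only if the lateness of $j$ is at most $\lambda$, and charge the disruption of $j$. Accept the final state that agrees with the prescribed data. There are $P^{O(n_N)}$ states.

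\smallskip
(c) Exchanging two jobs with equal processing times does not affect the other jobs. We may therefore assume that new jobs of equal length appear in EDD order. By Property \ref{pr:sort}, we may also assume that old jobs of equal length appear in index order. The sequence is then a merge of at most $2q$ fixed chains. The numbers of jobs taken from the chains determine the current position and time. A shortest path over these $(n+1)^{2q}$ states, using only transitions of lateness at most $\lambda$, solves the problem.
\end{proof}

A ratio for $L_{max}$ is meaningful only when the optimum is positive. As usual, we state ratios for non-positive due dates, where $-d_j$ is a delivery time. The rounding below is standard. It is useful here because it leaves the disruption of every sequence unchanged, which is false for time disruption.

\begin{thm}\label{t:ptas}
For $0<\delta\le1$, problems $1|\D\le\epsilon|L_{max}$ and $1||L_{max}+\mu\D$ can be solved with additive error at most $\delta P$ in time $(n/\delta)^{O(1/\delta)}$. In the first problem, the sequence returned satisfies $\D\le\epsilon$. For non-positive due dates this is a PTAS, and neither problem has an FPTAS unless $\mathcal P=\mathcal{NP}$.
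\end{thm}
\begin{proof}
Shift the due dates so that the smallest is 0. This changes $L_{max}$ by the same constant for all sequences, and makes it positive. Replacing each $d_j$ by $\min(d_j,P)$ then changes no value of $L_{max}$.

Let $h=\lceil2/\delta\rceil$ and $\gamma=P/h$. Round each due date down to a multiple of $\gamma$, and each processing time up to a multiple of $\gamma/n$. The order $\pi^*$ is still EDD. Every sequence keeps its disruption, and its rounded maximum lateness $L'_{max}$ satisfies
\[
L_{max}\le L'_{max}\le L_{max}+2\gamma\le L_{max}+\delta P .
\]
In units of $\gamma/n$, the rounded instance has integer data, at most $h+1$ due dates, and total processing time at most $n(h+1)$. Theorem \ref{t:exact}(a) solves the first problem on this instance in time $(n/\delta)^{O(1/\delta)}$. The sequence found has $\D\le\epsilon$ and error at most $\delta P$ on the original data.

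For the second problem, do this for each $\epsilon\le n^2$ and keep the best sequence. One of these bounds is the disruption of an optimal sequence, so the error is again at most $\delta P$. If the original due dates are non-positive, every sequence has $L_{max}\ge P$, and both algorithms have ratio $1+\delta$.

Finally, take the instances of Theorem \ref{t:np} and subtract $P$ from all due dates. The due dates become non-positive, and all objective values increase by $P$. The optimal values remain polynomially bounded, and the two answers to CLIQUE are separated by at least $\min(1,\mu)$. An FPTAS would distinguish them in polynomial time.
\end{proof}

By Property \ref{pr:two}, any such scheme for the constrained problem has to re-sequence old jobs.

\section{Conclusions}

We studied rescheduling for new orders on one machine with the maximum lateness and the total sequence disruption. Both problems left open by \citet{HP} are strongly \NP-hard, and for non-positive due dates both have a PTAS but, unless $\mathcal P=\mathcal{NP}$, no FPTAS. The reduction uses no idle time and no advanced job. The choice of which old jobs to postpone is already enough to make the problems hard, even when all jobs have almost the same length.

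Three questions remain. The exponents in Theorem \ref{t:exact}(a) and (b) are linear in the parameters, while Theorem \ref{t:w} gives only a square root lower bound. We do not know whether these two pseudo-polynomial algorithms can be made polynomial for fixed parameters. Nor do we know whether the exponent of $n$ in Theorem \ref{t:ptas} can be made independent of $\delta$.

\end{document}
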